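\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Price of Switching Actions in Active Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vaidhiyan and Sundaresan showed that switching costs do not change the first-order cost of Active Sequential Hypothesis Testing (ASHT) as the error probability $1/L$ tends to zero. We study the price of switching, which is the least expected total cost minus the least expected delay. We show that it is $O((\log L)^{1/3})$ in every identifiable finite model with square-integrable log-likelihood ratios. It is $O((\log L)^{1/4})$ if their covariance matrices have the same range under all actions. The exponent $1/4$ is sharp in this class. A scalar Gaussian search model outside the class has a price of order exactly $(\log L)^{1/4}$. Each upper bound is attained by one policy under all hypotheses at once.
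\end{abstract}

\section{Introduction}

In Active Sequential Hypothesis Testing (ASHT), a decision maker chooses the experiment that will produce each observation, and stops when it can name the true hypothesis with error probability about $1/L$. In visual search the experiments are points of fixation, and moving from one to another takes time.

Chernoff \cite{Che} showed that the least expected delay under hypothesis $H_i$ is $(1+o(1))\log L/D_i$, for an information number $D_i$. Vaidhiyan and Sundaresan \cite{VS} added a charge for every change of action. Their {\it Sluggish Procedure A} reconsiders its action only with probability $\eta$. Their main result \cite[Th.~6]{VS} is that its total cost, divided by $\log L$, tends to $1/D_i$ when first $L\to\infty$ and then $\eta\to0$. So the least total cost exceeds the least delay by $o(\log L)$.

We call this difference the {\it price of switching}, and ask how large it can be. The least delay may itself exceed $\log L/D_i$ by a multiple of $\sqrt{\log L}$, which is more than the price turns out to be. We therefore compare policies directly with the optimal one.

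First-order results for ASHT were extended by Naghshvar and Javidi \cite{NJ} and by Nitinawarat et al.\ \cite{NAV}. Prabhu et al.\ \cite{PBGS} used sluggish policies for composite hypotheses. Lambez and Cohen \cite{LC} obtained first-order optimality in anomaly search with a bounded expected number of switches. Higher-order terms of the delay, without switching costs, were studied by Keener \cite{Kee}, Lalley and Lorden \cite{LL}, and Peng and Cheng \cite{PC}.\footnote{The bibliography of \cite{PC} lists a work titled ``Two-regime Chernoff--KL duality and the exact double-logarithmic switching law for active sequential hypothesis testing'', which we know only by its title. Our lower bounds show that the price defined here obeys no such law in general.} For controlled diffusions, Barles and Jakobsen \cite{BJ} showed by mollification that a switching cost $k$ changes the value by $O(k^{1/3})$. Our cube-root bound is the analogue of theirs for ASHT, with a different proof. We know of no earlier bound on the price that is $o(\sqrt{\log L})$ for general ASHT models, and of no earlier lower bound that is a power of $\log L$.

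\paragraph*{Our contribution}
Under weaker assumptions than those of \cite{VS}, we reduce $o(\log L)$ to $O((\log L)^{1/3})$, with explicit dependence on the switching cost. Under an additional nondegeneracy assumption we reduce it to $O((\log L)^{1/4})$, and prove a lower bound that matches up to a factor $(\log\log L)^2$. Without that assumption, we show only that the worst exponent lies in $[1/4,1/3]$. We also prove a conjecture of \cite{VS} about Chernoff's {\it Procedure A}.

\section{The ASHT Abstraction}

\subsection{The ASHT Model}

\subsubsection{The model description}
We keep the model of \cite{VS}. There are $M$ hypotheses $H_i$ and a set $\mathcal A$ of $K$ actions. Under $H_i$, given the past and the action $A_n=a$, the observation $X_n$ has density $q_i^a$. A policy $\pi$, possibly randomized, chooses the actions, stops after $\tau\ge1$ observations and makes a decision $\delta$. The class $\Pi(\alpha)$ consists of the policies with $P_i(\delta\ne i)\le\alpha_i$ for all $i$. Put
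\[
Z_{ij}(n)=\sum_{l\le n}\log\frac{q_i^{A_l}(X_l)}{q_j^{A_l}(X_l)},\qquad
D_i=\max_\lambda\min_{j\ne i}\sum_a\lambda(a)D(q_i^a\Vert q_j^a),
\]
and let $\lambda_i$ be a maximizing distribution on $\mathcal A$.

When $i$ is fixed we write $Z(n)=(Z_{ij}(n))_{j\ne i}$, and often drop the subscript from $E_i$ and $P_i$. Let $\xi^a$ be an increment of $Z$ under $H_i$ and action $a$. Let $\bar\xi^a$ be its mean and $\mathcal R_i^a$ the range of its covariance matrix. Norms are Euclidean.

\subsubsection{Assumptions}
The first two assumptions are from \cite{VS} and are always in force. The third is used only where stated.
\begin{itemize}
\item[(I)] $E_i|\xi^a|^2<\infty$ for all $i$ and $a$.
\item[(IIa)] For all $i\neq j$, some action has $D(q_i^a\Vert q_j^a)>0$.
\item[(III)] For each $i$, the space $\mathcal R_i^a$ does not depend on $a$.
\end{itemize}
For example, (III) holds if all the covariance matrices are nonsingular. We do not need Assumption (IIb) of \cite{VS}, which asks every $\lambda_k$ to separate every pair of hypotheses.

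\subsubsection{Switching cost and total cost}
A switch from $a$ to $a'$ costs $g(a,a')\ge0$, with $g(a,a)=0$. Let $\bar g=\max\{1,\max_{a,a'}g(a,a')\}$. The total cost is
\[
C(\pi)=\tau+\sum_{l<\tau}g(A_l,A_{l+1}).
\]
A {\it run} is a maximal stretch of steps with the same action. If $S$ is the number of runs, then $C(\pi)\le\tau+\bar gS$. Define
\[
T_i^*=\inf_{\pi\in\Pi(\alpha)}E_i\tau,\qquad
\Delta_i=\inf_{\pi\in\Pi(\alpha)}E_iC(\pi)-T_i^*.
\]
Thus $\Delta_i$ is the price of switching under $H_i$.

\subsubsection{Asymptotics}
Put $L=1/\min_k\alpha_k$ and $b=\log L$. As in \cite{VS}, we assume $\max_k\alpha_k\le B/L$ for a fixed $B$. All statements are for sufficiently large $b$. Constants in $O(\cdot)$, and the constant $c>0$, which may change from line to line, depend on the densities and on $B$ but not on $L$ or $g$.

\subsection{Results on the ASHT Model}

\subsubsection{Reduction to a control problem}
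A {\it control} is a possibly randomized rule for choosing actions and stopping. It makes no decision and may stop at time zero. The {\it shortfall} of $z\in\mathbb R^{M-1}$ is
\[
\phi(z)=\max_j(b-z_j)^+.
\]
For a control run under $H_i$, we abbreviate $\phi(Z(\tau))$ to $\phi$. The next two lemmas show that testing amounts to making the shortfall small. The reduction goes back to \cite{Kee,LL}. Our version follows \cite[Sec.~2]{PC}, but allows unbounded increments and counts switches.

\begin{lemma}\label{lem:short}
If $\pi\in\Pi(\alpha)$ and $E_i\tau<\infty$, then $P_i(\phi\ge y,\ \delta=i)\le MBe^{-y}$ for $y>0$, and $E_i\phi=O(1)$. Moreover, truncating a control with $E_i\tau=O(b)$ after $\lceil b^2\rceil$ steps increases $E_i\phi$ by at most $O(1)$.
\end{lemma}

\begin{lemma}\label{lem:wrap}
There is a constant $\kappa_0$ with the following property. Let $\gamma_1,\dots,\gamma_M$ be controls with $E_i\tau(\gamma_i)=O(b)$. Then one policy $\pi\in\Pi(\alpha)$ satisfies, for every $i$,
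\[
E_i\tau(\pi)\le E_i[\tau(\gamma_i)+\kappa_0\phi(\gamma_i)]+O(\log b),\qquad
E_iS(\pi)\le E_iS(\gamma_i)+O(1).
\]
\end{lemma}

Both are proved in Appendix~\ref{app:red}. When only one hypothesis is of interest, we let the other controls stop at once.

\subsubsection{The converse - Lower bounds}
We give two models, with hypotheses numbered from $0$. The first is a search over three locations.

{\it Model A.} There are actions $1,2,3$ and hypotheses $H_0,\dots,H_3$. Observations are Gaussian with variance $1$. Under $H_0$ the mean is $0$. Under $H_j$, $j\geq1$, it is $+1$ for action $j$ and $-1$ for the other actions. Every switch costs $g$.

\begin{thm}\label{thm:A}
In Model A, $T_0^*=2b+\frac83\sqrt{b/\pi}+O(\log b)$, and every policy in $\Pi(\alpha)$ satisfies
\begin{equation}\label{eq:trade}
E_0\tau\ge T_0^*+\frac{c\sqrt b}{E_0S}-O(\log b).
\end{equation}
Uniformly in $1\le g\le\sqrt b$, we have $\Delta_0=\Theta(\sqrt g\,b^{1/4})$.
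\end{thm}

The proof is in Appendix~\ref{app:A}. Model A violates (III), so we need a second model.

{\it Model B.} There are actions $\circ,+,-$ and hypotheses $H_0,\dots,H_4$. Every switch costs $1$. Fix a small $\epsilon>0$. An observation is a pair $(V,J)$ with independent components.

Under $H_0,H_1,H_2$, the variable $J/\epsilon$ has density proportional to $s^{-3}(\log s)^{-2}$ on $[2,\infty)$. Under $H_3,H_4$ this law is reweighted by $e^{-\zeta}$, where $\zeta=J+\log E_0e^{-J}$. Put $\nu=E_0\zeta\in[0,E_0J]$.

The vector $V\in\mathbb R^4$ is standard Gaussian under $H_0$. Under $H_j$ and action $a$ it is shifted by $-v_j^a$, where
\begin{align*}
v^\circ_{1,2}&=\sqrt{2-\epsilon^2}\,e_1\pm\epsilon e_2,&
v^\circ_{3,4}&=\sqrt{2-2\nu-\epsilon^2}\,e_3\pm\epsilon e_4,\\
v^+_{1,2}&=\sqrt{2-4\epsilon^2}\,e_1\pm2\epsilon e_2,&
v^+_{3,4}&=\sqrt{2-2\nu-3\epsilon^2}\,e_1+\epsilon e_3\pm\epsilon(e_3+e_4).
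\end{align*}
Action $-$ is action $+$ with $v_3$ and $v_4$ exchanged.

Since $J$ has finite variance, (I) holds. For each action the four vectors are linearly independent. Hence all covariance matrices are nonsingular and all divergences are positive, so (IIa), (IIb) and (III) hold.

\begin{thm}\label{thm:B}
In Model B with $\epsilon$ small enough, $\Delta_0\ge c\,b^{1/4}/(\log b)^2$.
\end{thm}

The proof is in Appendix~\ref{app:B}. The idea is that a good policy must use $+$ and $-$ often, and equally often in the end. A rare large value of $J$ makes $\circ$ the better action without warning. Any imbalance between $+$ and $-$ must then be repaid at a loss.

\subsubsection{Achievability - A buffered version of a control}
Fix $i$. The following procedure imitates a given control with few switches. It answers some of the control's requests with simulated observations. This lets it take real observations in blocks without ever taking more than were requested.

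\medskip
\noindent{\it Buffered control.} Fix a control $\gamma$ and numbers $p_1,p_2,\ldots\in[0,1]$. Keep one queue for each action, initially empty. When $\gamma$ requests action $a$ for the $n$th time:
\begin{itemize}
\item Mark the request with probability $p_n$, independently of everything else. If it is marked, give $\gamma$ a simulated observation from $q_i^a$.
\item If it is unmarked and queue $a$ is empty, {\it refill} the queue by using $a$ until it has really been used $n$ times in all.
\item If it is unmarked, remove the oldest observation from queue $a$ and give it to $\gamma$.
\end{itemize}
When $\gamma$ stops, after $N_a$ requests for $a$, use each action $a$ until it has really been used $N_a$ times, and stop.
\medskip

Let $\mathcal H$ be the history seen by $\gamma$. Let $G$ be the final value of $Z$ computed from the real observations, minus its value computed from $\mathcal H$.

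\begin{lemma}\label{lem:buf}
Suppose $E_i\tau(\gamma)<\infty$. Under $H_i$, the history $\mathcal H$ has the law of an ordinary execution of $\gamma$, and the buffered control takes $\tau(\gamma)$ observations. Further, $G\in\sum_a\mathcal R_i^a$, and
\[
E|G|^2=O\Big(E\sum_a\sum_{n\le N_a}p_n\Big),\qquad
E\big|E[G\mid\mathcal H]\big|^2=O\Big(E\sum_a\sum_{n\le N_a}p_n^2\Big).
\]
The number of runs is at most $K$ plus the number of refills. Let $F_n$ count the marks among the first $n$ requests for $a$. After a refill at request $n$, queue $a$ is not refilled before request $n+F_n+1$.
\end{lemma}

\begin{IEEEproof}
Draw the real and simulated observations of each action from independent i.i.d.\ streams, and condition on the marks. Each answer is the next term not yet shown to $\gamma$ in a stream with the right law. So $\mathcal H$ has its usual law and is independent of the marks. The terms not shown to $\gamma$ remain i.i.d.\ and independent of both.

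For each action, the real observations never shown to $\gamma$ are as numerous as the marked requests. Pairing them gives
\[
G=\sum_a\sum_{n\le N_a}\varepsilon_n^a(\tilde\xi_n^a-\xi_n^a).
\]
Here $\xi_n^a$ are the increments seen by $\gamma$. Given $\mathcal H$, the marks $\varepsilon_n^a$ and the copies $\tilde\xi_n^a$ of $\xi^a$ are all independent. Each difference lies in $\mathcal R_i^a$, and
\[
E[G\mid\mathcal H]=-\sum_a\sum_{n\le N_a}p_n(\xi_n^a-\bar\xi^a).
\]
Centre $\tilde\xi_n^a$ and $\xi_n^a$ at $\bar\xi^a$. Both moment bounds then follow from the orthogonality of martingale increments. Finally, a refill at request $n$ draws $F_n+1$ observations, of which $F_n$ stay in the queue.
\end{IEEEproof}

We apply this procedure to a control that is optimal when switching is free.

\begin{thm}\label{thm:upper}
Assume (I) and (IIa). There is a policy $\pi\in\Pi(\alpha)$ such that, for every $i$,
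\begin{equation}\label{eq:third}
E_iC(\pi)\le T_i^*+O\big(\bar g+(\bar gb)^{1/3}\big).
\end{equation}
If (III) also holds, there is a policy $\pi\in\Pi(\alpha)$ such that, for every $i$,
\begin{equation}\label{eq:quarter}
E_iC(\pi)\le T_i^*+O\big(\bar g+\sqrt{\bar g}\,b^{1/4}\big).
\end{equation}
\end{thm}

The proof occupies Appendices~\ref{app:U} and~\ref{app:upper}.

\subsubsection{Asymptotic optimality}
For fixed densities and switching costs, call
\[
\max_i\limsup_{L\to\infty}\frac{\log(1+\Delta_i)}{\log\log L}
\]
the {\it switching exponent}. The main theorem of \cite{VS} bounds it by $1$.

\begin{thm}\label{thm:main}
\begin{itemize}
\item[(a)] Among models satisfying (I), (IIa) and (III), the largest switching exponent is exactly $1/4$.
\item[(b)] Among models satisfying (I) and (IIa), its supremum lies in $[1/4,1/3]$.
\item[(c)] Under (I) and (IIa), the policy in (\ref{eq:third}) has $E_iC(\pi)/\log L\to1/D_i$ for every $i$, even if the switching costs grow with $L$, provided $\bar g=o(\log L)$.
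\end{itemize}
\end{thm}

\begin{IEEEproof}
Parts (a) and (b) follow from Theorems~\ref{thm:B} and~\ref{thm:upper}. For (c), the control that uses each action $\lceil b\lambda_i(a)/D_i\rceil$ times has $E_i\phi=O(\sqrt b)$. Lemma~\ref{lem:wrap} gives $T_i^*\le b/D_i+O(\sqrt b)$. Wald's identity and Lemma~\ref{lem:short} give $D_iE_i\tau\ge\min_{j\neq i}E_iZ_{ij}(\tau)\ge b-O(1)$ on $\Pi(\alpha)$. Now use (\ref{eq:third}).
\end{IEEEproof}

\subsection{Discussion on Assumption (IIb)}

Our policies require the solution of a dynamic program in dimension $M-1$, so they are harder to implement than {\it Sluggish Procedure A}. That policy does not need (IIb) either. Recall that it computes a maximum likelihood hypothesis $\theta(n)$. With probability $\eta$ it draws $A_{n+1}$ from $\lambda_{\theta(n)}$, and otherwise it repeats $A_n$.

\begin{proposition}\label{prop:conj}
Assume (I) and (IIa). For this sampling rule, run without stopping,
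\[
P_i\Big(\min_{j\ne i}Z_{ij}(n)\le y\Big)\le Me^{y/2}(1-c\eta)^{n-1}.
\]
\end{proposition}

\begin{IEEEproof}
Let $\Psi_n=\sum_{j\ne i}e^{-Z_{ij}(n)/2}$. Every term is a supermartingale. Let $j$ index a largest term, taking $j=\theta(n)$ if $\theta(n)\ne i$. This term is at least $\Psi_n/M$, and $\theta(n)\in\{i,j\}$. Since $D_{\theta(n)}>0$, the distribution $\lambda_{\theta(n)}$ gives positive mass to an action that separates $i$ from $j$. For that action $\int\sqrt{q_i^aq_j^a}<1$. Hence the conditional mean of $\Psi_{n+1}$ is at most $(1-c\eta)\Psi_n$. Apply Markov's inequality.
\end{IEEEproof}

This is the conclusion of \cite[Prop.~11]{VS}, and (IIb) enters that paper's proofs only through that proposition. Theorems 4 and 6 of \cite{VS} therefore hold under (I) and (IIa). The case $\eta=1$ is the asymptotic optimality of {\it Procedure A} conjectured in \cite[Sec.~II-C]{VS}.

\section{Conclusion}

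Fixed switching costs add at most $O((\log L)^{1/3})$ to the optimal cost of ASHT. Under (III) they add at most $O((\log L)^{1/4})$, and this exponent cannot be lowered. We do not know whether a model that violates (III) can have an exponent above $1/4$.

\appendices

\section{Proofs of Lemmas \ref{lem:short} and \ref{lem:wrap}}\label{app:red}

\begin{IEEEproof}[Proof of Lemma \ref{lem:short}]
A change of measure gives
\[
P_i(Z_{ij}(\tau)\le b-y,\ \delta=i)\le e^{b-y}P_j(\delta=i)\le Be^{-y}.
\]
Summing over $j$ proves the tail bound. At any finite stopping time, $E_iZ_{ij}^-\le E_ie^{-Z_{ij}}\le1$ and $\phi\le b+\sum_jZ_{ij}^-$. So $E_i[\phi;\mathcal E]\le bP_i(\mathcal E)+M$ for every event $\mathcal E$. Taking $\mathcal E=\{\delta\ne i\}$ gives $E_i\phi=O(1)$. For the last claim, let $\mathcal E$ be the event of truncation, which has probability $O(1/b)$.
\end{IEEEproof}

Let $\rho=\max_{i\ne j}\prod_a\int\sqrt{q_i^aq_j^a}$. By (IIa), $\rho<1$. Suppose every action is used $n$ times, producing the increment $Z$. Markov's inequality for $e^{-Z_j/2}$ gives
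\begin{equation}\label{eq:bhat}
P_i\Big(\min_j(z_j+Z_j)<b+y\Big)\le Me^{(\phi(z)+y)/2}\rho^n.
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:wrap}]
The policy has three stages.
\begin{enumerate}
\item Use every action $n_1=O(\log b)$ times, where $M\rho^{n_1}\le b^{-2}$. Let $k$ be a maximum likelihood hypothesis, so that $P_i(k\ne i)\le b^{-2}$. Reset all log-likelihood ratios to zero.
\item Run $\gamma_k$ for at most $\lceil b^2\rceil$ steps. Let $\phi_l$ be the resulting shortfall of $(Z_{lj})_{j\ne l}$, and put $n_2=1+\lceil\phi_k\rceil$.
\item In each round, use every action $n_2$ times in a row. Stop and declare $l$ once a round ends with $\min_{j\ne l}Z_{lj}\ge b+\log M$.
\end{enumerate}
Under $H_i$, each $e^{Z_{li}}$ is a nonnegative martingale with mean one. The maximal inequality bounds the probability of a wrong declaration by $1/L$.

By (\ref{eq:bhat}), given the first two stages, the expected number of rounds is $O(1+\phi_i/n_2)$. If $k=i$, the third stage therefore has $O(1)$ runs and $O(1+\phi_i)$ observations in expectation. Lemma~\ref{lem:short} accounts for the truncation. If $k\ne i$, then $\phi_i+\phi_k$ has conditional mean $O(b^2)$ by (I), and so do the numbers of observations and runs. This case contributes $O(1)$.
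\end{IEEEproof}

\section{Proof of Theorem \ref{thm:A}: The Gaussian model}\label{app:A}

In this appendix and the next we work under $H_0$ and put $\ell=\sqrt b\log b$. An event is {\it negligible} if it has probability $O(e^{-c\log^2b})$. By the Cauchy--Schwarz inequality, it contributes $o(1)$ to the mean of any variable whose second moment is polynomial in $b$. We also use
\[
\psi(x,w)=E|x+\sqrt w\,\mathsf N|,\qquad \mathsf N\sim N(0,1).
\]
Note that $\psi_w=\psi_{xx}/2$ is the $N(0,w)$ density at $x$, and that $0\le\psi_x\le1$ for $x\ge0$.

Let $W_a(n)$ be the sum of the observations taken with action $a$ up to time $n$. Put $\Sigma=W_1+W_2+W_3$ and $W^*=\max_aW_a$. Then $\Sigma$ is a standard Gaussian random walk and $Z_{0j}(n)=n/2+\Sigma(n)-2W_j(n)$. So every control with $E\tau<\infty$ satisfies
\begin{equation}\label{eq:wald}
E\tau=2E\min_jZ_{0j}(\tau)+4EW^*(\tau).
\end{equation}
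Let $n_+=\lfloor2b+\ell\rfloor$. Outside a negligible event,
\begin{equation}\label{eq:conc}
|Z_{0j}(n)-n/2|\le\ell/4\quad\text{for all $j$ and all $n\le n_+$}.
\end{equation}

\subsection{Upper bounds}
Fix $h\ge1$. At level $k=1,2,\dots$, take $a=1,2,3$ in turn, and use $a$ for as long as $W_a<kh$. Stop when $\phi=0$ or at time $n_+$. By (\ref{eq:conc}), $E\phi=o(1)$.

Let $X^*=\max_{n\le n_+}|X_n|$ and $\Sigma^*=\max_{0\le n\le n_+}\Sigma(n)$. Then $EX^*=O(\log b)$. Comparison with Brownian motion gives
\[
E\Sigma^*\le\sqrt{2n_+/\pi}=2\sqrt{b/\pi}+O(\log b).
\]
If the control stops at level $k$, then $\Sigma^*\ge3(k-1)h$, $W^*(\tau)\le kh+X^*$ and $S\le3k$. Also $\min_jZ_{0j}(\tau)\le b+\frac12+X^*$. By (\ref{eq:wald}) and Lemma~\ref{lem:wrap}, some policy in $\Pi(\alpha)$ has
\begin{equation}\label{eq:Aup}
E\tau\le2b+\tfrac83\sqrt{b/\pi}+4h+O(\log b),\qquad ES=O(1+\sqrt b/h).
\end{equation}

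\subsection{Lower bounds}
Take a policy in $\Pi(\alpha)$ with $E\tau<\infty$, and extend it after $\tau$ by repeating its last action. Put $T=\lfloor2b-\ell\rfloor$. By (\ref{eq:conc}) and Lemma~\ref{lem:short}, the event $\{\tau<T\}$ is negligible. As $W^*$ is a submartingale, (\ref{eq:wald}) and Lemma~\ref{lem:short} give
\begin{equation}\label{eq:Alow}
E\tau\ge2b+4EW^*(T)-O(1).
\end{equation}

Interpolate $\Sigma$ by independent Brownian bridges, so that it becomes a Brownian motion. On $(n-1,n]$ add its increments to $W_{A_n}$. Let $\chi_t$ indicate that the coordinate in use exceeds the other two. Put $Q=3W^*-\Sigma\ge0$. By Tanaka's formula, $dQ=(3\chi-1)\,d\Sigma+d\Lambda$ with $\Lambda$ nondecreasing. Hence $d\langle Q\rangle=(1+3\chi)\,dt$.

Let $\sigma=\min\{T/2,\inf\{t:Q_t=\sqrt T\}\}$ and $\Theta=\int_0^\sigma\chi_t\,dt$. It\^o's formula for $\psi(Q_t,T-t)$ gives
\begin{equation}\label{eq:ito}
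3EW^*(T)=EQ_T\ge\psi(0,T)+\frac32E\int_0^\sigma\psi_{xx}(Q_t,T-t)\chi_t\,dt
\ge\sqrt{2T/\pi}+\frac{cE\Theta}{\sqrt T}.
\end{equation}

It remains to bound $E\Theta$. We have $EQ_\sigma^2\ge E\sigma\ge\frac T2P(\sigma=T/2)$ and $EQ_\sigma^2\ge TP(\sigma<T/2)$. So $EQ_\sigma^2\ge T/3$. Since $Q_\sigma\le\sqrt T$, it follows that $EW^*(\sigma)=EQ_\sigma/3\ge\sqrt T/9$.

Suppose the $k$th run, cut off at $\sigma$, uses action $a$ on $(t_k,t_{k+1}]$. During it, $W^*$ increases by at most $R_k=(W_a(t_{k+1})-W^*(t_k))^+$. It\^o's formula for $(x^+)^2$ gives
\[
ER_k^2=E\int_{t_k}^{t_{k+1}}1\{W_a(t)>W^*(t_k)\}\,dt\le E\int_{t_k}^{t_{k+1}}\chi_t\,dt.
\]
By the Cauchy--Schwarz inequality, $\sqrt T/9\le E\sum_kR_k\le\sqrt{ES\cdot E\Theta}$. With (\ref{eq:Alow}) and (\ref{eq:ito}), this yields
\[
E\tau\ge2b+\tfrac83\sqrt{b/\pi}+c\sqrt b/ES-O(\log b).
\]

Together with (\ref{eq:Aup}) for $h=1$, this proves the formula for $T_0^*$ and (\ref{eq:trade}). For $s\ge1$ and $1\le g\le\sqrt b$ we have $\sqrt b/s+g(s-1)\ge\frac12\sqrt g\,b^{1/4}$, as one sees by treating $s\le2$ and $s>2$ separately. This gives the lower bound on $\Delta_0$. The upper bound is (\ref{eq:Aup}) with $h=\sqrt g\,b^{1/4}$. \hfill\IEEEQEDclosed

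\section{Proof of Theorem \ref{thm:B}: The nondegenerate model}\label{app:B}

Write $Z_{01},Z_{02}=u\pm x$ and $Z_{03},Z_{04}=r\pm y$. Then
\[
\min_jZ_{0j}=\min\{u-|x|,\ r-|y|\}.
\]
With $\bar J=J-EJ$ and $\omega=\epsilon^2+\epsilon(V_3+V_4)$, the increments are
\[
\begin{array}{c|cccc}
&u&x&r&y\\ \hline
\circ&1+\sqrt{2-\epsilon^2}\,V_1&\epsilon V_2&1+\sqrt{2-2\nu-\epsilon^2}\,V_3+\bar J&\epsilon V_4\\
\pm&1+\sqrt{2-4\epsilon^2}\,V_1&2\epsilon V_2&1+\sqrt{2-2\nu-3\epsilon^2}\,V_1+\epsilon V_3+\bar J&\pm\omega
\end{array}
\]
In particular $E\tau=Eu_\tau=Er_\tau$. Below, $\Gamma$ denotes constants that do not depend on $\epsilon$. All other constants may depend on it.

Let $\pi\in\Pi(\alpha)$. We may assume $EC(\pi)\le T_0^*+b^{1/4}$, so that $s:=ES(\pi)\le1+b^{1/4}$. Let $\gamma$ be $\pi$ truncated after $\lceil b^2\rceil$ steps. Unprimed quantities refer to $\gamma$. Lemma~\ref{lem:wrap} gives $T_0^*=O(b)$, so $E\tau=O(b)$, and $E\phi=O(1)$ by Lemma~\ref{lem:short}. We shall construct a faster control that switches freely.

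\subsection{A balanced copy}
Put $\sgn0=1$. Call a step {\it inward} if it uses the action $-\sgn y$, and {\it outward} if it uses the action $\sgn y$.

The {\it balanced copy} of $\gamma$, whose quantities are primed, simulates $\gamma$ as follows. If $\gamma$ requests $+$ or $-$, the copy makes a step that is inward for $y'$ and passes the observation to $\gamma$. If $\gamma$ requests $\circ$, the copy uses $\circ$ and passes on the observation with $V_4$ multiplied by $\sgn y\,\sgn y'$. Under $H_0$ the law of an observation is symmetric in $V_4$ and does not depend on the action. So $\gamma$ has its proper law, and $(u',x',r')=(u,x,r)$.

Let $k\le n$ be the last step at which $\sgn y'$ changed, or $0$ if there is none. Then
\begin{align}
|y'_n|&\le\max_{l\le n}|y'_l-y'_{l-1}|+\sum_{k<l\le n}\sgn(y'_{l-1})(y'_l-y'_{l-1}),\label{eq:refl}\\
|y_n|&\ge\sum_{k<l\le n}\sgn(y_{l-1})(y_l-y_{l-1}).\nonumber
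\end{align}
The summands agree except at outward steps of $\gamma$, where they are $-\omega$ and $+\omega$. The values of $\omega$ at those steps form an initial segment of an i.i.d.\ Gaussian sequence with positive mean. Among its first $\lceil b^2\rceil$ terms, some consecutive sum is below $-t$ with probability $O(b^2e^{-ct})$, by the exponential maximal inequality. Therefore
\begin{equation}\label{eq:bal}
E(|y'_\tau|-|y_\tau|)^+=O(\log b).
\end{equation}

\subsection{Action $\circ$ is seldom used}
First consider the control that makes only inward steps, and stops when $\phi=0$ or at time $\lfloor2b\rfloor$. For this control let $\Xi=\max_{n\le2b}(|x_n|+|r_n-u_n|+|y_n|)$. The martingales $x$ and $r-u$ have variance at most $\Gamma\epsilon^2$ per step. Doob's inequality, (\ref{eq:refl}) and the bound on consecutive sums give
\[
(E\Xi^2)^{1/2}\le\Gamma\epsilon\sqrt b+O(\log b).
\]
Since $u_{\tau-1}\le b+\Xi$, its expected duration is at most $b+E\Xi+O(\log b)$. Its shortfall is at most $(b+\Xi-u_{\lfloor2b\rfloor})^+$. This has mean $O(1)$, by the inequality
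\begin{equation}\label{eq:cheb}
(z-t)^+\le z^2/t\qquad(t>0).
\end{equation}
Lemma~\ref{lem:wrap} now gives $T_0^*\le b+\Gamma\epsilon\sqrt b$ for large $b$.

Return to $\gamma$. We have $E\tau=E(u_\tau+r_\tau)/2\ge b-E\phi+E|r_\tau-u_\tau|/2$. So $E|r_\tau-u_\tau|\le\Gamma\epsilon\sqrt b$. The part of $r_\tau-u_\tau$ contributed by the actions $\pm$ has $L^2$ norm at most $\Gamma\epsilon\sqrt b$. Hence the martingale $Y$ contributed by $\circ$ has $E|Y_\tau|\le\Gamma\epsilon\sqrt b$. By Doob's inequality,
\[
P\Big(\max_{n\le\tau}|Y_n|>\sqrt{\epsilon b}\Big)\le\Gamma\sqrt\epsilon.
\]
Indexed by the number of uses of $\circ$, the process $Y$ is a random walk whose steps have an independent Gaussian part of variance at least $1$. After $\lceil b/8\rceil$ steps, this walk lies in $[-\sqrt{\epsilon b},\sqrt{\epsilon b}]$ with probability at most $\Gamma\sqrt\epsilon$. So $\gamma$ uses $\circ$ at least $b/8$ times with probability at most $\Gamma\sqrt\epsilon$.

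Also $P(S>4s)\le1/4$ and $P(\max_{n\le \tau\wedge b/2}|x_n|>\sqrt b)\le2\epsilon^2$. Finally $P(\tau\le b/2)=o(1)$, because that event forces $\phi\ge b/4$ or $u_\tau\ge3b/4$. Fix $\epsilon$ so small that, with probability at least $1/2$,
\begin{equation}\label{eq:good}
\tau>b/2,\quad S\le4s,\quad\max_{n\le b/2}|x_n|\le\sqrt b,\quad\text{and $\circ$ is used fewer than $b/8$ times.}
\end{equation}

\subsection{A large observation arrives during an imbalance}
Let $I_n$ be the number of uses of $+$ minus the number of uses of $-$ up to step $n$. Put $m=b/(100s)\ge b^{3/4}/200$. Call a step $n\le b/2$ {\it exposed} if $n\le\tau$, $|I_n|\ge m$ and $|x_{n-1}|\le\sqrt b$. This is decided before the $n$th observation.

A run of $+$ or of $-$ contains at most $2m+1$ steps with $|I_n|<m$. So on (\ref{eq:good}) the number of exposed steps is at least $3b/8-1-4s(2m+1)\ge b/4$.

Let $\sigma$ be the first exposed step with $J\ge\ell$, and let $\mathcal E=\{\sigma<\infty\}$. With $p=P(J\ge\ell)=\Theta(1/(b\log^4b))$, we have
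\[
P(\mathcal E)=p\,E\,\#\{n\le\sigma:n\text{ is exposed}\}.
\]
This is at most $pb/2=o(1)$ and at least $\frac{pb}4(\frac12-P(\mathcal E))$. Hence
\begin{equation}\label{eq:PE}
P(\mathcal E)\ge c/\log^4b.
\end{equation}

\subsection{A faster control}
Let $\gamma'$ be the balanced copy of $\gamma$, with one change. On $\mathcal E$, after step $\sigma$, it uses only $\circ$, until $u'-|x'|\ge b$ or the time reaches $n_+=\lfloor b+\ell/4\rfloor$. For comparison, continue $\gamma$ after $\sigma$ on independent observations.

Outside a negligible event, the following hold for all $k\le n\le n_+\wedge\tau'$:
\begin{itemize}
\item the coordinates of $V$ observed by $\gamma'$ at step $n$ are at most $\log b$ in absolute value;
\item $|u'_n-n|$, $|x'_n|$ and $|y'_n|$ are at most $\ell/10$;
\item $r'_n-r'_k\ge n-k-\ell/10$.
\end{itemize}
These follow from Chernoff and union bounds. For $y'$ use (\ref{eq:refl}), whose summands are conditionally Gaussian with nonpositive mean. For $r'$ use $Ee^{-t\bar J}\le e^{t^2EJ^2/2}$, which holds for $t\ge0$ because $J\ge0$.

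Suppose these bounds hold and $\mathcal E$ occurs. Then $u'-|x'|$ reaches $b$ by time $n_+$, with overshoot $O(\log b)$, and $\tau'\ge b-\ell/10$. Separating out step $\sigma$ gives
\[
r'_{\tau'}-|y'_{\tau'}|\ge\tau'+\ell-3\ell/10-O(\log b)\ge b.
\]
So $\phi'=0$. Off $\mathcal E$ we use (\ref{eq:bal}). Altogether $E\phi'=O(\log b)$, and Lemma~\ref{lem:wrap} gives $T_0^*\le E\tau'+O(\log b)$.

Now $E\tau-E\tau'=E[u_\tau-u'_{\tau'};\mathcal E]$ and $u_\tau\ge b-\phi+|x_\tau|$. Therefore
\begin{equation}\label{eq:gain}
E\tau-T_0^*\ge E\big[|x_\tau|-|x'_{\tau'}|;\mathcal E\big]-O(\log b).
\end{equation}

\subsection{The gain}
Work on $\mathcal E$, and let $\mathcal F_\sigma$ be the history up to $\sigma$. Put
\[
w'=\epsilon^2(n_+-\sigma),\qquad w=\epsilon^2(b-\sigma+\epsilon^2m/2).
\]
Since $|x'|$ is a submartingale, $E[|x'_{\tau'}|\mid\mathcal F_\sigma]\le\psi(x_\sigma,w')$.

Let $\Upsilon_n$ be the sum of the conditional variances of the increments of $x$ over $(\sigma,n]$. Then $\psi(x_n,(w-\Upsilon_n)^+)$ is a submartingale for $n\ge\sigma$. As $\psi(x,t)\le|x|+\sqrt t$,
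\[
E[|x_\tau|\mid\mathcal F_\sigma]\ge\psi(x_\sigma,w)-E\big[\sqrt{(w-\Upsilon_\tau)^+}\mid\mathcal F_\sigma\big].
\]

Let $N$ count the uses of $\pm$ by $\gamma$ after $\sigma$. Then $\Upsilon_\tau=\epsilon^2(\tau-\sigma+3N)$ and $|I_\tau|\ge m-N$. Let $W=Z(\tau)-\sum_{n\le\tau}\bar\xi^{A_n}$, so that $E|W|^2=O(b)$. The coordinates $Z_{03}$ and $Z_{04}$ give
\[
b-\phi\le\tau-\epsilon^2|I_\tau|+|W|.
\]
Hence $\tau+3N\ge b+\epsilon^2m-\phi-|W|$, that is,
\[
w-\Upsilon_\tau\le\epsilon^2\big(\phi+|W|-\epsilon^2m/2\big).
\]
By (\ref{eq:cheb}), $E[(w-\Upsilon_\tau)^+;\mathcal E]=O(1+b/m)=O(b^{1/4})$.

Finally, $w-w'\ge cm$, and both $w$ and $w'$ lie in $[\epsilon^2b/3,2\epsilon^2b]$. Outside a negligible event, $|x_\sigma|\le2\sqrt b$, and then $\psi(x_\sigma,w)-\psi(x_\sigma,w')\ge cm/\sqrt b$. Combining these bounds with (\ref{eq:PE}) and (\ref{eq:gain}),
\[
EC(\pi)-T_0^*\ge s-1+\frac{c\sqrt b}{s\log^4b}-O(b^{1/8})\ge\frac{c\,b^{1/4}}{\log^2b}.
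\]
\hfill\IEEEQEDclosed

\section{Properties of the value function without switching costs}\label{app:U}

Fix $i$ and $\kappa\ge1$, and let $d=1+\max_a|\bar\xi^a|$. Define $U_0=\kappa\phi$ and
\[
U_{n+1}(z)=\min\Big\{\kappa\phi(z),\ 1+\min_aEU_n(z+\xi^a)\Big\}.
\]
By induction, these functions decrease in $n$, are $\kappa$-Lipschitz, and are at least $\phi/d$. The last claim uses Jensen's inequality for the convex function $\phi$. Their limit $U$ is $\kappa$-Lipschitz and satisfies
\begin{equation}\label{eq:bell}
U(z)=\min\Big\{\kappa\phi(z),\ 1+\min_aEU(z+\xi^a)\Big\},\qquad \phi/d\le U\le\kappa\phi.
\end{equation}
So $n+U(z+Z(n))$ is a submartingale under every control. If $E\tau<\infty$, then
\begin{equation}\label{eq:sub}
U(z)\le E[\tau+U(z+Z(\tau))]\le E[\tau+\kappa\phi(z+Z(\tau))].
\end{equation}
Apply this to the control that cycles through the actions until $\phi=0$. By (\ref{eq:bhat}), $U\le c_0(1+\phi)$ with $c_0$ independent of $\kappa$. Now fix $\kappa=\max\{1,\kappa_0,2c_0\}$. By (\ref{eq:sub}) and Lemma~\ref{lem:short},
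\begin{equation}\label{eq:UT}
U(0)\le T_i^*+O(1).
\end{equation}

The {\it greedy control} from $z$ stops when $U=\kappa\phi$ at the current state $z+Z(n)$. Otherwise it uses the first minimizing action in (\ref{eq:bell}). By the choice of $\kappa$, it stops only where $\phi\le1$. Until it stops, $n+U(z+Z(n))$ is a martingale whose increments are at most $1+\kappa|\xi|$ in size, where $\xi$ is the increment of $Z$. By Fatou's lemma it satisfies
\begin{equation}\label{eq:greedy}
E[\tau+\kappa\phi(z+Z(\tau))]\le U(z).
\end{equation}
For every control, Kolmogorov's inequality gives
\begin{equation}\label{eq:kol}
P\Big(\max_{n\le t\wedge\tau}|Z(n)|>dt\Big)=O(1/t).
\end{equation}

The next lemma says that centred noise does little harm while much time remains. Its proof is a discrete form of the familiar method, associated with Bismut, of absorbing a shift by a change of measure.

\begin{lemma}\label{lem:semi}
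Assume (III), and let $\mathcal R$ be the common range. Let $t$ be an integer larger than a suitable constant, and let $\phi(z)\ge2dt$. Then there is a vector $v$ with $|v|=O(1)$ such that, for all $x\in\mathcal R$,
\[
U(z+x)\le U(z)+v\cdot x+O\big(|x|^2/\sqrt t+t^{1/6}\big).
\]
\end{lemma}

\begin{IEEEproof}
As $f$ ranges over bounded functions with $Ef(\xi^a)=0$, the vectors $E[f(\xi^a)\xi^a]$ fill $\mathcal R$. Indeed, $w$ is orthogonal to all of them exactly when $w\cdot\xi^a$ is almost surely constant. Taking preimages of an orthonormal basis, we obtain bounded vector functions $h_a$ with
\[
Eh_a(\xi^a)=0,\qquad E[(\vartheta\cdot h_a(\xi^a))\,\xi^a]=\vartheta\quad(\vartheta\in\mathcal R).
\]
Run the greedy control from $z$ until $\sigma=\tau\wedge t$. Let $h_n$ be $h_{A_n}$ evaluated at the $n$th increment, and put
\[
Y=\sigma+U(z+Z(\sigma))-U(z),\qquad v=\frac1tE\Big[Y\sum_{n\le\sigma}h_n\Big].
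\]
Both $Y$ and $\sum_{n\le\sigma}h_n$ have mean zero and second moment $O(t)$. So $|v|=O(1)$. For $|x|>\sqrt t$ the claim now follows from the Lipschitz property. Assume $|x|\le\sqrt t$, and put $\vartheta=x/t$.

{\it Coupling.} Let $P_\vartheta$ be the law of the same control when the law of each increment is reweighted by $1+\vartheta\cdot h_a$. This factor lies in $[1/2,2]$ for large $t$. The means shift by $\vartheta$ and the second moments stay bounded, so (\ref{eq:kol}) holds under $P_\vartheta$ too. Hence $P_\vartheta(\sigma<t)=O(1/t)$.

Couple each reweighted increment $\xi_n'$ maximally with an ordinary increment $\xi_n$ of the same action $a$. Given the past, $\xi_n'-\xi_n$ has mean $\vartheta$. Its second moment is at most $2E[|\xi^a|^2|\vartheta\cdot h_a(\xi^a)|]=O(|\vartheta|)$. Therefore
\[
E\Big|x-\sum_{n\le\sigma}(\xi_n'-\xi_n)\Big|\le|x|P_\vartheta(\sigma<t)+O(\sqrt{|x|})=O(1+\sqrt{|x|}).
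\]
The $\xi_n$ are the increments of a randomized control. Applying (\ref{eq:sub}) to it from $z+x$, and then the Lipschitz property, gives
\begin{equation}\label{eq:couple}
U(z+x)\le U(z)+E_\vartheta Y+O(1+\sqrt{|x|}).
\end{equation}

{\it Change of measure.} Let $\Lambda_n=\prod_{k\le n\wedge\sigma}(1+\vartheta\cdot h_k)$, so that $E_\vartheta Y=E[\Lambda_\sigma Y]$. Since $t|\vartheta|^2\le1$,
\[
E(\Lambda_n-1)^2\le(1+O(|\vartheta|^2))^t-1=O(t|\vartheta|^2).
\]
It follows that the martingale sum
\[
\Lambda_\sigma-1-\vartheta\cdot\sum_{n\le\sigma}h_n=\sum_{n\le\sigma}(\Lambda_{n-1}-1)\,\vartheta\cdot h_n
\]
has $L^2$ norm $O(t|\vartheta|^2)=O(|x|^2/t)$. By the Cauchy--Schwarz inequality, $E_\vartheta Y=v\cdot x+O(|x|^2/\sqrt t)$. Insert this in (\ref{eq:couple}) and use $\sqrt{|x|}\le t^{1/6}+|x|^2/\sqrt t$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:upper}: Achievability}\label{app:upper}

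By Lemma~\ref{lem:wrap} and (\ref{eq:UT}), it suffices to find, for each $i$, a control with $E\tau=O(b)$ for which $E[\tau+\bar gS+\kappa\phi]-U(0)$ is at most of the stated order.

\subsection{The cube-root bound}
Buffer the greedy control from a state $z$, with $p_n=1$ for $n\le m$ and $p_n=0$ afterwards. Lemma~\ref{lem:buf} gives $E|G|=O(\sqrt m)$ and $S\le K+\tau/m$. The function $\phi$ is $1$-Lipschitz. So (\ref{eq:greedy}), with $m=1+\lfloor(\bar gU(z))^{2/3}\rfloor$, gives
\begin{equation}\label{eq:finish}
E[\tau+\bar gS+\kappa\phi(z+Z(\tau))]\le U(z)+O\big(\bar g+(\bar gU(z))^{1/3}\big).
\end{equation}
Take $z=0$. Since $E\tau\le U(0)\le\kappa b$, this proves (\ref{eq:third}).

\subsection{The fourth-root bound}
If $\bar g\ge\sqrt b$, then (\ref{eq:third}) implies (\ref{eq:quarter}). So assume $\bar g<\sqrt b$, and let $t_1$ be a large constant.

The control works in phases. Let $z$ be the current value of $Z$, computed from the real observations, and put $t=\lfloor\phi(z)/(3d)\rfloor$.
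\begin{itemize}
\item If $t<t_1\bar g^2$, finish with the control in (\ref{eq:finish}).
\item Otherwise perform a {\it phase}. Take the greedy control from $z$, stopped at $\sigma=\tau\wedge t$, and buffer it with
\[
p_n=\min\{1,\sqrt{\bar g}\,n^{-1/4}\}.
\]
Then start again from the new state $z'$.
\end{itemize}
In the first case $U(z)=O(\bar g^2)$, so the error term in (\ref{eq:finish}) is $O(\bar g)$. We now analyse one phase, conditionally on the past.

{\it Switches.} Fix an action. No refill occurs at a request $n\le\bar g^2$, since there $p_n=1$. Let $r$ be a power of two with $\bar g^2/2<r<t$. By Lemma~\ref{lem:buf}, the requests in $(r,2r]$ cause at most $1+r/(1+F_r)$ refills. The variable $F_r$ dominates a binomial $(r,p_r)$ variable, so $E[1/(1+F_r)]\le1/(rp_r)$. The expected number of these refills is thus at most $1+1/p_r=O(r^{1/4}/\sqrt{\bar g})$. Sum over $r$ and over the actions. As $t\ge\bar g^2$, the phase has $ES=O(t^{1/4}/\sqrt{\bar g})$.

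{\it Loss of value.} Write $z'=z''+G$, where $z''$ is the final state seen by the greedy control. By Lemma~\ref{lem:buf} and (III),
\[
G\in\mathcal R,\qquad E|G|^2=O(\sqrt{\bar g}\,t^{3/4}),\qquad E\big|E[G\mid\mathcal H]\big|=O(\sqrt{\bar g}\,t^{1/4}).
\]
By (\ref{eq:kol}), the event $\{\sigma=t,\ \phi(z'')\ge2dt\}$ has probability $1-O(1/t)$. It is determined by $\mathcal H$. On it, apply Lemma~\ref{lem:semi} at $z''$, conditionally on $\mathcal H$. Off it, use the Lipschitz property and the Cauchy--Schwarz inequality. We get
\[
E[U(z')-U(z'')]\le O\bigg(E\big|E[G\mid\mathcal H]\big|+\frac{E|G|^2}{\sqrt t}+t^{1/6}+\sqrt{\frac{E|G|^2}t}\bigg)=O(\sqrt{\bar g}\,t^{1/4}).
\]
The martingale property gives $E[\sigma+U(z'')]=U(z)$. Hence
\begin{equation}\label{eq:phase}
E[\sigma+\bar gS+U(z')]\le U(z)+O(\sqrt{\bar g}\,t^{1/4}).
\end{equation}

{\it Summation.} By (\ref{eq:bell}), $t\le U(z)\le6d\kappa t$. Also $E\sigma\ge t-O(1)$ and $\sqrt{\bar g}\,t^{1/4}\le\sqrt t$. So, for $t_1$ large, (\ref{eq:phase}) gives
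\[
EU(z')\le U(z)-t/2\le(1-c)U(z).
\]
Let $U^{(k)}$ be the value of $U$ at the start of phase $k=0,1,\dots$, or $0$ if there is no such phase. Then $EU^{(k)}\le(1-c)^k\kappa b$. In particular the number of phases is almost surely finite. By Jensen's inequality, the error terms in (\ref{eq:phase}) have total expectation at most
\[
O(\sqrt{\bar g})\sum_k(EU^{(k)})^{1/4}=O(\sqrt{\bar g}\,b^{1/4}).
\]
Adding (\ref{eq:phase}) over the phases, and then (\ref{eq:finish}), we find that the whole control satisfies
\[
E[\tau+\bar gS+\kappa\phi]\le U(0)+O(\bar g+\sqrt{\bar g}\,b^{1/4}).
\]
This also shows $E\tau=O(b)$, and (\ref{eq:quarter}) follows. \hfill\IEEEQEDclosed

\end{document}
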